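# The price of geodesics in isotropic black-box optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Geodesic IGO* (GIGO, [Ben13]) moves a search distribution along geodesics of the Fisher metric, so that its update does not depend on a parametrization. We determine how fast it can converge when the distributions are Gaussians on $\mathbb R^d$ with covariance proportional to the identity, and the sample size, weights and step size are constant during the run.

For the Fisher metric and $d\ge4$, the asymptotic rate of linear convergence to a nondegenerate minimum is at most $2/((d-3)\sqrt d)$ per function evaluation, for every choice of these parameters. On the sphere function, the best rate over all real weights is $(1+o(1))d^{-3/2}$, and non-increasing weights reach $0.9\,d^{-3/2}$ for large $d$. Separate learning rates for the mean and the variance do not improve the exponent on the sphere, for non-increasing weights whose effective size is at most half the sample.

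Blockwise GIGO, which agrees with GIGO at first order in the step size, reaches a rate $c/d$ on the sphere. In this family, following the exact geodesics therefore costs a factor of order at least $\sqrt d$, up to a logarithm when the two learning rates are free.

## Introduction

We want to minimize a function $f\colon\mathbb R^d\to\mathbb R$ that is known only through its values, and we count the evaluations. Information-geometric optimization (IGO, [OAAH17]) maintains a probability distribution, ranks $N$ samples from it, and deduces a tangent vector to the family of distributions. The GIGO algorithm of Bensadon [Ben13] then follows the geodesic with this initial speed.

For the distributions $\mathcal N(\mu,\sigma^2I)$, the geodesics are those of hyperbolic space, and they bend towards $\sigma=0$ whenever the mean moves. It is shown in [Ben13] that, with an infinite sample and truncation weights, GIGO converges prematurely on a linear function above a critical step size. That threshold has a positive limit as $d\to\infty$. One could thus hope that a careful tuning makes GIGO as fast as other evolution strategies. We prove that it does not.

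The cause is the sampling noise. With a small sample, most of the motion of the mean is noise spread over $d-1$ useless directions, and the geodesic bends in response to all of it. This forces a step size of order $1/d$ for fixed $N$, whereas Blockwise GIGO, also introduced in [Ben13], tolerates order $1/\sqrt d$.

To our knowledge, no convergence rate had been proved for GIGO. The general limit for comparison-based algorithms with bounded sample size is a rate $O(1/d)$ [TG06], and the $(1+1)$-ES attains this order on the sphere [Jäg07, AAG18]. The closest work is that of Touré, Auger and Hansen [TAH23], who prove that a rate exists for a class of algorithms containing isotropic xNES, but do not obtain its sign. Gissler [Gis26] proves that the rate is positive on convex quadratics for another step-size rule, with a small learning rate and a large damping. Kimura and Akimoto [KA26] study convergence of full-covariance IGO in expectation parameters. From [AH16, TAH23] we borrow the normalized state $\mu/\sigma$ and the idea that stability is decided by the drift of $\log\sigma$ on linear functions. For other problems in hyperbolic space, exact geodesics have been reported to do better than first-order approximations [WL18, ESY18]. Here the comparison goes the other way.

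Sections 1 and 2 contain the definitions and the tools, chiefly the convexity of two Busemann functions of hyperbolic space.

In Section 3, the Busemann function centered at infinity bounds the step size (Theorem 9). In Section 4, the one centered at the minimum turns this into a bound on the rate (Theorem 11).

In Section 5, we find the best rate on the sphere function, compare it with Blockwise GIGO (Theorem 14), and treat arbitrary learning rates (Theorem 15, proved in the Appendix).

All results concern exact geodesics, isotropic Gaussians and constant parameters. They are asymptotic in the number of steps: a run that eventually stalls is given rate zero, however well it starts.

## 1 Definitions: GIGO, Blockwise GIGO, convergence rate

Throughout, $d\ge4$ and $f$ is measurable. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_k$ for the $L^k$ norm, and $x_\pm=\max(\pm x,0)$.

**Definition 1.** A *tuning* consists of a sample size $N$, weights $\hat w\in\mathbb R^N\setminus\{0\}$, a step size $\delta t>0$ and learning rates $\eta_\mu,\eta_\sigma>0$. Its *twist* is $\tau=\eta_\sigma/\eta_\mu$. We set
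$$a=\delta t\,\eta_\mu\hat w,\qquad \alpha=|a|,\qquad L=2d/\tau .$$

The weights need not be monotone unless we say so. The twisted Fisher metric of [Ben13, §5.2] is proportional to $(|\mathrm d\mu|^2+L\,\mathrm d\sigma^2)/\sigma^2$, and $\tau=1$ gives the Fisher metric.

**Notation 2.** At the state $(\mu,\sigma)$, draw independent $z_1,\dots,z_N\sim\mathcal N(0,I)$. Sort them as $z_{(1)},\dots,z_{(N)}$ by increasing value of $f(\mu+\sigma z)$, breaking ties by index. Put
$$v=\sum_i a_iz_{(i)},\qquad U=\sum_ia_i(|z_{(i)}|^2-d),\qquad u=\frac UL,\qquad p=\frac{|v|^2}L,\qquad \ell=\sqrt{u^2+p}.$$
A prime denotes the value after one step, and a subscript $t$ the value at step $t$. Expectations of one-step quantities are conditional on the current state.

By [Ben13, Proposition 16], $\delta t$ times the twisted IGO speed is $(\sigma v,\sigma u)$. Taking real and imaginary parts in [Ben13, Proposition 34] gives the following.

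**Proposition 3 (GIGO update).** *The geodesic with initial speed $(\sigma v,\sigma u)$ is*
$$\mu(\lambda)=\mu+\sigma\frac{S(\lambda)}{D(\lambda)}v,\qquad\sigma(\lambda)=\frac{\sigma}{D(\lambda)},$$
*where $S(\lambda)=\sinh(\ell\lambda)/\ell$ and $D(\lambda)=\cosh(\ell\lambda)-uS(\lambda)$. With $S=S(1)$, $D=D(1)$ and $\rho=S/D$, the GIGO update is*
$$\mu'=\mu+\sigma\rho v,\qquad\sigma'=\sigma/D.\tag{1}$$

*Blockwise GIGO* [Ben13, §5.5] follows the geodesics of the $\mu$ block and of the $\sigma$ block separately:
$$\mu'=\mu+\sigma v,\qquad \sigma'=\sigma e^{u}.$$
This is the isotropic form of xNES [GSY+10]. It is (1) with $S=D=e^{-u}$. Unless stated otherwise, the algorithm under study is GIGO.

**Definition 4 (Convergence rate).** Let $x^*\in\mathbb R^d$. If $\mu_t\to x^*$, then $\overline r$ and $\underline r$ are the upper and lower limits of
$$-\frac1{Nt}\log|\mu_t-x^*|.$$
Otherwise both are $0$.

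These are rates per evaluation. All our bounds on them hold almost surely, from every initial state. We call $x^*$ a *nondegenerate minimum* if $f$ is $C^2$ near $x^*$, with zero gradient and positive definite Hessian at $x^*$. From now on we translate so that $x^*=0$.

## 2 Hyperbolic geometry, drift

### 2.1 Two convex functions

Up to normalization, the functions $-\log\sigma$ and
$$\beta=\log\frac{|\mu|^2+L\sigma^2}{\sigma}$$
are the Busemann functions of the boundary points $\infty$ and $(0,0)$. Their convexity is classical [BH99, Chapter II.8].

**Proposition 5.** *Along the geodesic of Proposition 3:*

1. *$\frac{\mathrm d^2}{\mathrm d\lambda^2}\log\sigma(\lambda)=-p/D(\lambda)^2$, and $-\ell\le\log(\sigma'/\sigma)\le u$.*
2. *$\beta$ is convex.*
3. *$e^{-2\ell}\le\rho\le e^{2u_+}$ and $\rho\le4+3U_+/|v|^2$.*

*Proof.* Since $\ddot D=\ell^2D$, the quantity $\ell^2D^2-\dot D^2$ is constant, equal to $\ell^2-u^2=p$. This gives the second derivative, hence $D(\lambda)\ge e^{-u\lambda}$. Also $D(\lambda)\le e^{\ell\lambda}$ for $\lambda\geq0$, because $|u|\le\ell$. This proves 1.

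The inversion $(\mu,\sigma)\mapsto(\mu,\sigma)/(|\mu|^2+L\sigma^2)$ is an isometry, and it turns $-\log\sigma$ into $\beta$. So 2 follows from 1.

The Wronskian $\dot SD-S\dot D$ equals $1$, so $\rho=\int_0^1D(\lambda)^{-2}\mathrm d\lambda$. This gives the first bounds in 3. Finally, $1/\rho=\ell\coth\ell-u$. If $u\le\ell/\sqrt2$, this is at least $(1-1/\sqrt2)\,\ell\coth\ell\ge1/4$. Otherwise it is at least $\ell-u=p/(\ell+u)\ge p/(3u)$. ∎

### 2.2 From a drift to a rate

We use three elementary facts. First, the Cauchy–Schwarz inequality gives, for any ranking and any square-integrable $\phi$,
$$\Big\|\sum_ia_i\phi(z_{(i)})\Big\|_2\le\alpha\sqrt N\,\|\phi(z_1)\|_2.\tag{2}$$

Second, a nonnegative function of the sorted sample is at most its maximum over the $N!$ fixed orderings. We call this *domination*. For a fixed ordering, $v\sim\mathcal N(0,\alpha^2I)$.

Third, if $(X_t)$ is adapted and bounded in $L^2$, then $\sum_{k\le t}(X_k-E[X_k\mid\mathcal F_{k-1}])=o(t)$ almost surely. This is the *strong law* for martingales.

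**Notation 6.** Put $R=|\mu|/\sigma$ and $e=\mu/|\mu|$. Decompose $z=\xi e+y$ and $v=v_1e+v_\perp$ orthogonally. The *progress* of a step is
$$\Delta=-\log\frac{|\mu'|}{|\mu|}=-\log\Big|e+\frac{\rho v}R\Big|.$$

The line $e+\mathbb Rv$ is at distance $|v_\perp|/|v|$ from the origin. Moreover $\mu'/\sigma'=DRe+Sv$, and $S\ge1$. Therefore
$$\Delta\le\log\frac{|v|}{|v_\perp|},\qquad R'\ge|v_\perp|.\tag{3}$$
Starting one step later if necessary, we may assume that $\mu_t\neq0$ for all $t$. We also have $-\Delta\le\log(1+e^{2|u|}|v|/R)$. Together with (3) and domination, this shows that $(\Delta_t)$ is bounded in $L^2$. So are $(u_t)$ and $(\ell_t)$.

**Proposition 7.** *Let $\Psi=\log|\mu|+\psi(R)$, where $\psi(R)\le C(1+|\log R|)$ for some $C$. If $K\ge0$ and $\liminf\Psi_t/t\ge-K$ almost surely, then $\overline r\le K/N$.*

*Proof.* By (3), domination and the Borel–Cantelli lemma, $R_t\ge1/t$ for large $t$.

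Let $\varepsilon>0$. For a fixed ordering, $\Delta\to0$ as $R\to\infty$, and (3) gives an integrable bound on $\Delta_+$. By domination, $E\Delta_+$ is bounded over all states, and there is $R_*$ such that $E\Delta_+\le\varepsilon$ whenever $R>R_*$.

Given $t$, let $k\le t$ be the last time at which $R_k\le R_*$, with $k=0$ if there is none. Then $\psi(R_k)\le o(t)$, so $\log|\mu_k|\ge-Kt-o(t)$. By the strong law, $\log|\mu_t|\ge\log|\mu_k|-\varepsilon t-o(t)$. Let $\varepsilon\to0$. ∎

## 3 GIGO on linear functions

**Notation 8.** Let $\gamma=E\log(\sigma'/\sigma)$ when $f$ is linear and nonconstant. It depends only on $d$ and on the tuning. Let $\xi_{1:N}\le\dots\le\xi_{N:N}$ be standard normal order statistics, and put
$$A=\sum_ia_iE(\xi_{i:N}^2-1),\qquad B=-\sum_ia_iE\xi_{i:N}.$$
We write $\hat A,\hat B$ for the same sums with $\hat w$ in place of $a$.

### 3.1 The step size for a finite sample

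**Theorem 9.** *If $\gamma\ge0$, then $(d-3)\alpha^2\le2A$, whatever the twist. Consequently,*
$$\alpha\le\frac{2\sqrt{2N}}{d-3},\qquad|B|\le\frac{\sqrt2\,N}{d-3}.\tag{4}$$

*Proof.* Take $f(x)=x_1$ and $\sigma=1$. The last $d-1$ coordinates of the samples are independent of the ranking. Hence $EU=A$, and $|v|^2\ge\alpha^2Q$, where $Q$ is chi-square with $d-1$ degrees of freedom. Since $E[1/Q]=1/(d-3)$, Jensen's inequality gives
$$E\log|v|^2\ge\log\big((d-3)\alpha^2\big).$$

By Proposition 5 and Taylor's formula,
$$L\gamma=A-\int_0^1(1-\lambda)\,E\big[|v|^2\sigma(\lambda)^2\big]\,\mathrm d\lambda .$$
Since $\log\sigma(\lambda)$ is concave, $E\log\sigma(\lambda)\ge\lambda\gamma\ge0$. Jensen's inequality then yields
$$E\big[|v|^2\sigma(\lambda)^2\big]\ge\exp\big(E\log|v|^2+2E\log\sigma(\lambda)\big)\ge(d-3)\alpha^2 .$$
Thus $0\le L\gamma\le A-(d-3)\alpha^2/2$.

Next, apply (2) to the function $-Bx+\frac A2(x^2-1)$ of the first coordinate. This gives $B^2+A^2/2\le N\alpha^2$. Hence $A\le\alpha\sqrt{2N}$ and $\sqrt2A|B|\le N\alpha^2\le2NA/(d-3)$, and (4) follows. ∎

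For example, take the truncation weights $\hat w_i=\frac4N\mathbf 1_{i\le N/4}$ of [Ben13, §6.2], with $N$ a multiple of $4$. Then $\gamma\ge0$ requires
$$\delta t\,\eta_\mu\le\frac{\sqrt2N}{d-3}.$$
The infinite-sample threshold can therefore be accurate only when $N$ is at least of order $d$.

### 3.2 Premature convergence

**Proposition 10.** *If $\gamma<0$ and $0$ is a nondegenerate minimum of $f$, then $\mathbb P(\mu_t\to0)=0$.*

*Proof.* By Taylor's formula, there are $\delta,M>0$ such that, for $0<|\mu|\le\delta$ and $|z|\le R$,
$$\left|\frac{f(\mu+\sigma z)-f(\mu)}{\sigma|\nabla f(\mu)|}-\Big\langle\frac{\nabla f(\mu)}{|\nabla f(\mu)|},z\Big\rangle\right|\le\frac{M|z|^2}R .$$
As $R\to\infty$, the ranking therefore agrees with that of a linear function with probability tending to $1$, uniformly in $\mu$. By domination, $E\log D\to-\gamma$ and $E\Delta_+\to0$.

Let $X=\log(R'/R)=\log D-\Delta$. It follows that there are $R_*\ge1$ and $c,C>0$ such that $EX\ge2c$ and $EX^2\le C$ on
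$$\mathcal O=\{|\mu|\le\delta,\ R\ge R_*\}.$$

We use the Hájek–Rényi–Chow inequality [Cho60]. For a martingale $(M_k)$ starting at $0$ and a positive nondecreasing sequence $(b_k)$, it states that
$$\mathbb P(\exists k:|M_k|\ge b_k)\le\sum_{k\ge1}E(M_k-M_{k-1})^2/b_k^2.$$
Choose $b>0$ with $\sum_{k\ge1}C/(b+ck)^2\le1/2$, and start in $\mathcal O$ with $R\ge R_*e^b$. Apply the inequality to the martingale part of $\log R_k$, stopped on leaving $\mathcal O$, with $b_k=b+ck$. With probability at least $1/2$, we get $R_k\ge R_*e^{ck}$ up to and including the exit time.

On that event, either $|\mu_k|>\delta$ for some $k$, or $R_k$ grows exponentially forever. In the second case $\sum\rho_k|v_k|/R_k<\infty$, because $\log(1+\rho_k|v_k|)$ is bounded in $L^2$ and hence is $o(k)$. Then $\sum|\Delta_k|<\infty$, so $\mu_k\not\to0$.

By (3), from any state, $R'\ge R_*e^b$ with probability at least some fixed $p_0>0$. Indeed, the minimum of $|v_\perp|$ over all orderings is a continuous function of the sample, homogeneous of degree one and almost everywhere positive.

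Consequently, the event
$$\mathcal E_T=\{\mu_t\to0,\text{ and }|\mu_t|\le\delta\text{ for all }t\ge T\}$$
satisfies $\mathbb P(\mathcal E_T\mid\mathcal F_t)\le1-p_0/2$ for all $t\ge T$. By Lévy's zero–one law it is null. Take the union over $T$. ∎

## 4 GIGO near a minimum

**Theorem 11 (Speed limit).** *Let $d\ge4$. Suppose that $x^*$ is a nondegenerate minimum of $f$. Then every tuning of twist $\tau$ satisfies*
$$\overline r\le\frac{2\max(\tau,\sqrt\tau)}{(d-3)\sqrt d}.$$
*For tunings with $\gamma\ge0$, the same bound holds for every measurable $f$ and every point $x^*$.*

*Proof.* By Proposition 10, we may assume $\gamma\ge0$. By convexity, $\beta'-\beta$ is at least the initial derivative of $\beta$ along the geodesic, which is
$$\dot\beta=\frac{2Rv_1+(1-R^2/L)\,U}{R^2+L}.\tag{5}$$
This equals $\sum_ia_i\phi(z_{(i)})$, where
$$\phi(z)=\frac{2R\xi+(1-R^2/L)(|z|^2-d)}{R^2+L}.$$
The variables $\xi$ and $|z|^2-d$ are centered and uncorrelated, with variances $1$ and $2d=\tau L$. So
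$$\|\phi\|_2^2=\frac{4R^2L+\tau(L-R^2)^2}{L(R^2+L)^2}\le\frac{\max(1,\tau)}L=\frac{\max(\tau,\tau^2)}{2d}.$$
By (2) and (4), at every state,
$$\|\dot\beta\|_2\le K:=\frac{2N\max(\tau,\sqrt\tau)}{(d-3)\sqrt d}.$$
The strong law gives $\liminf\beta_t/t\ge-K$. Since $\beta=\log|\mu|+\log(R+L/R)$, Proposition 7 applies. ∎

## 5 Comparing GIGO and Blockwise GIGO on the sphere function

From now on $f(x)=|x|^2$. Put $n=d-1$, $q=|y|^2-n$ and $s=\sqrt{R^2+d/2}$. The samples are ranked by
$$g(z)=\frac{R\xi+\frac12(|z|^2-d)}{s},$$
which has mean $0$ and variance $1$.

### 5.1 The expected IGO speed

Define
$$\kappa=-\frac{Ev_1}R,\qquad A_R=E\sum_ia_i(\xi_{(i)}^2-1),\qquad B_R=-E\sum_ia_ig(z_{(i)}).$$
By (2), $|A_R|\le\alpha\sqrt{2N}$ and $|B_R|\le\alpha\sqrt N$.

**Proposition 12.** *The variables $\xi_{(i)}-Rq_{(i)}/n$, for $1\le i\le N$, are centered and uncorrelated. With absolute implied constants,*
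$$\kappa=\frac{B_R}s+O\Big(\frac{\alpha\sqrt N}{s^2}\Big),\qquad EU=-n\kappa+A_R=-\frac{d\,B_R}{s}+O(\alpha\sqrt N).\tag{6}$$
*Moreover $|B_R-B|\le\varepsilon_d\,\alpha\sqrt N$, where $\varepsilon_d$ depends only on $d$ and tends to $0$.*

*Proof.* We start from a standard identity for the von Mises–Fisher distribution. Let $x=Re+z$ and $x_1=R+\xi$. The density of $x$ is a radial function times $\exp(Rx_1)$. The vector field $x_1\partial_{y_j}-y_j\partial_{x_1}$ has zero divergence and annihilates radial functions.

Apply this field to $y_jF(|x|^2)$ times the density, where $F$ is a test function, and integrate. This gives $E[F(|x|^2)(x_1-Ry_j^2)]=0$. Summing over $j$ yields $E[n\xi-Rq\mid g]=0$. Given $g(z_1),\dots,g(z_N)$, the ranking is fixed and the samples are independent. The first claim follows.

Hence $E\sum a_iq_{(i)}=-n\kappa$ and $EU=-n\kappa+A_R$. The definition of $g$ gives $-sB_R=R\,Ev_1+\frac12EU$. Therefore
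$$\kappa=\frac{sB_R+A_R/2}{s^2-1/2},$$
which implies (6).

Finally, $g=(R\xi+q/2)/s+(\xi^2-1)/(2s)$, with $\xi$ and $q$ independent. By the central limit theorem, $g$ tends in law to a standard normal variable $Z$ as $d\to\infty$, uniformly in $R$. The variances agree, so the convergence also holds in quadratic Wasserstein distance. Thus $g$ has the law of $\chi(Z)$ for an increasing function $\chi$ with $\|\chi(Z)-Z\|_2\le\varepsilon_d$. Apply (2) to $\chi(Z)-Z$. ∎

### 5.2 Tunings that converge

**Proposition 13.** *Fix $N$, weights with $\hat A,\hat B>0$, and $\tau\in(0,2)$. Write $h=\delta t\,\eta_\mu$.*

1. *Fix $0<h_0<2\hat A/|\hat w|^2$. As $d\to\infty$, GIGO with $h=h_0/d$ satisfies $N\underline r\ge(1-o(1))\,\tau h\hat B/\sqrt{2d}$.*
2. *Fix a small enough $h_0>0$. For large $d$, Blockwise GIGO with $h=h_0/\sqrt d$ satisfies $N\underline r\ge\frac12\tau h\hat B/\sqrt{2d}$.*

*Proof.* Put $\iota=1$ in case 1 and $\iota=0$ in case 2. We may assume $h\le d^{-1/2}$. All estimates are uniform in $R$. Constants may depend on $N,\hat w,\tau$ and, in case 1 only, on $h_0$.

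*Drift of $R^2$.* By domination, in each fixed $L^k$ and for large $d$,
$$v_1=O(h),\quad |v|=O(h\sqrt d),\quad u=O(h/\sqrt d),\quad \ell^2=O(h^2),\quad \exp(\ell)=O(1).$$
Since $h^2\le h/\sqrt d$, Taylor expansion gives, for both algorithms and in the same sense,
$$D^2=1-2u+\iota p+O(h^2/d),\qquad DS=1+O(h/\sqrt d),\qquad S=O(1).$$
Now $R'^2=D^2R^2+2DSRv_1+S^2|v|^2$. Using $EU=-n\kappa+A_R$, we get $ER'^2=(1-\Theta)R^2+O(h^2d)$, where
$$\Theta=2\kappa\Big(1-\frac nL\Big)+\frac{2A_R-\iota E|v|^2}L+O(h^2/d).$$

By Proposition 12, $\kappa=h(\hat B+o(1))/s$. Also $n/L\le\tau/2<1$. So the first term of $\Theta$ is at least $ch/s$.

The Gram matrix of the sample is $dI+O(\sqrt d)$ in $L^2$, so $E|v|^2=(1+o(1))h^2|\hat w|^2d$. If $R\le d^{3/4}$, the second term of $\Theta$ is therefore $O(h/d)=o(h/s)$. If $R\ge d^{3/4}$, then $\|g-\xi\|_2\to0$, so the rankings by $g$ and by $\xi$ agree with probability $1-o(1)$. The second term is then
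$$\frac hL\big(2\hat A-\iota h_0|\hat w|^2+o(1)\big)\ge\frac{ch}d.$$
In both cases, for large $d$,
$$ER'^2\le R^2-ch\Big(\frac1s+\frac1d\Big)R^2+Ch^2d.\tag{7}$$

*Time averages.* By (7), $\sup_tER_t^2<\infty$. Since $s$ is a concave function of $R^2$, (7) also gives
$$Es'\le s-\frac{ch}2\,\frac{R^2}{s^2}+Ch^2\sqrt d .$$
As $s_t\ge0$, the strong law implies
$$\limsup_{t\to\infty}\frac1t\sum_{k<t}\frac{R_k^2}{s_k^2}\le C'h\sqrt d .$$

*The rate.* Both algorithms satisfy $\log(\sigma'/\sigma)\le u$. By (6),
$$Eu=-\frac{\tau h(\hat B+o(1))}{2s}+O(h/d).$$
Moreover $\sqrt{d/2}/s=\sqrt{1-R^2/s^2}\ge1-R^2/s^2$. The strong law now yields
$$\limsup_{t\to\infty}\frac1t\log\sigma_t\le-\big(1-C'h\sqrt d-o(1)\big)\frac{\tau h\hat B}{\sqrt{2d}}.$$
By Borel–Cantelli, $R_t\le t$ for large $t$, so the same bound holds for $\log|\mu_t|$. In case 1, $h\sqrt d\to0$. In case 2, choose $h_0\le\min(1,1/(4C'))$. ∎

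By Theorem 9 and Proposition 10, the threshold $2\hat A/|\hat w|^2$ in case 1 cannot be increased.

### 5.3 The best rate

**Theorem 14.** *Fix $1\le\tau<2$ and $\varepsilon>0$. On the sphere function, for all large enough $d$:*

1. *Every tuning of GIGO with twist $\tau$ satisfies $\overline r\le(\tau+\varepsilon)d^{-3/2}$.*
2. *Some tuning with twist $\tau$ satisfies $\underline r\ge(\tau-\varepsilon)d^{-3/2}$. Some tuning with twist $\tau$ and non-increasing weights of sum zero satisfies $\underline r\ge0.9\,\tau d^{-3/2}$. In both, $N$ and $\hat w$ do not depend on $d$.*
3. *With either tuning of 2, and only the step size changed, Blockwise GIGO satisfies $\underline r\ge c/d$, where $c>0$ does not depend on $d$.*

*Proof.* For 1, we may assume $\gamma\ge0$. Put $x=R^2/d$ and $k=d/L=\tau/2\in[\frac12,1)$. By (5) and (6),
$$E\dot\beta=-\frac{kB_R}s\cdot\frac{1+(2-k)x}{1+kx}+O\Big(\frac{\alpha\sqrt N}d\Big).$$
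We have $s=\sqrt{d/2}\,\sqrt{1+2x}$ and
$$0<\frac{1+(2-k)x}{1+kx}\le\frac{1+3x/2}{1+x/2}\le\sqrt{1+2x},$$
because $(1+x/2)^2(1+2x)=(1+3x/2)^2+x^3/2$. By Proposition 12 and (4), uniformly over tunings and states,
$$|E\dot\beta|\le\frac{\tau\,(|B|+\varepsilon_d\alpha\sqrt N)}{\sqrt{2d}}+O\Big(\frac{\alpha\sqrt N}d\Big)\le(\tau+o(1))\,Nd^{-3/2}.$$
We conclude as in Theorem 11.

For 2, Proposition 13 gives $\underline r\ge\tau c_1d^{-3/2}$ for large $d$, for any constant
$$c_1<\frac{\sqrt2\,\hat A\hat B}{N|\hat w|^2}.\tag{8}$$
Take $\hat w_i=E\psi(\xi_{i:N})$, with $\psi$ square-integrable. The conditional expectation of $\psi(\xi_1)$ given the ranks of $\xi_1,\dots,\xi_N$ is a martingale in $N$. It converges to $\psi(\xi_1)$ in $L^2$, since the ranks determine $\xi_1$ in the limit (this is the convergence of rank scores, [HŠ67]). Hence, as $N\to\infty$, with $Z$ standard normal,
$$\frac{\hat A}N\to E[\psi(Z)(Z^2-1)],\qquad\frac{\hat B}N\to-E[\psi(Z)Z],\qquad\frac{|\hat w|^2}N\to E\psi(Z)^2.$$

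For $\psi(x)=-x+(x^2-1)/\sqrt2$, these limits are $\sqrt2$, $1$ and $2$. The right side of (8) tends to $1$.

For the non-increasing centered function $\psi(x)=(x_-)^2-\frac12$, they are $1$, $\sqrt{2/\pi}$ and $5/4$. The right side of (8) tends to $8/(5\sqrt\pi)>0.9$.

In each case, fix $N$ large enough. Statement 3 is then case 2 of Proposition 13. ∎

### 5.4 Arbitrary learning rates

The bound of Theorem 11 grows with $\tau$, so it does not exclude a rate $1/d$ for a twist of order $\sqrt d$. The next result excludes it on the sphere.

**Theorem 15.** *There are absolute constants $C$ and $d_0$ with the following property. Let $d\ge d_0$, and suppose that the weights are non-increasing and satisfy*
$$\Big(\sum_i\hat w_i\Big)^2\le\frac N2\sum_i\hat w_i^2.\tag{9}$$
*Then on the sphere function, for all $\delta t,\eta_\mu,\eta_\sigma>0$,*
$$\overline r\le C\,d^{-3/2}\log\min(N,d).$$

Condition (9) says that the effective size $(\sum\hat w_i)^2/\sum\hat w_i^2$ is at most $N/2$. It forces $N\ge2$. It holds when the weights sum to zero, and when at least half of them vanish, so it covers both families of weights tested in [Ben13]. The proof is in the Appendix.

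## Conclusion

For isotropic Gaussians with the Fisher metric, optimally tuned GIGO needs $(1+o(1))d^{3/2}$ evaluations, in the long run, to divide the distance to the minimum of the sphere function by $\mathrm e$. No nondegenerate minimum allows fewer than $(\frac12-o(1))d^{3/2}$. Blockwise GIGO needs only $O(d)$ on the sphere. The second-order term that makes the update intrinsic thus changes the exponent of the complexity.

We have not decided whether the logarithm or the hypotheses on the weights in Theorem 15 are needed. Our results do not cover diagonal or full covariance matrices, nor step sizes adapted during the run.

## Appendix

### Proof of Theorem 15

Here $c,C$ denote positive absolute constants, and $d$ is large. By Proposition 10 we may assume $\gamma\ge0$, so (4) gives $\alpha\le3\sqrt N/d$. Put
$$\Lambda=\log\min(N,d),\qquad K=\Lambda Nd^{-3/2},\qquad T=|v_1|/|v_\perp|.$$
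By the strong law and Proposition 7 with $\psi=0$, it suffices to prove $E\Delta\le CK$ at every state. We do this in all cases but one (Step 4), where we use another function $\psi$.

The ranking depends only on the pairs $(\xi_i,|y_i|)$. Conditionally on them,
$$v_\perp=\sum_ia_i|y_{(i)}|\,\omega_i,\tag{10}$$
where the $\omega_i$ are independent and uniform on the unit sphere of $\mathbb R^n$.

**Step 1: $N\ge d^2$.** Choose $k$ with $|a_k|\ge\alpha/\sqrt N$. Since $\log|\cdot|$ is subharmonic in $\mathbb R^n$, (10) and Jensen's inequality give
$$E\log|v_\perp|\ge\log|a_k|+E\log|y_{(k)}|\ge\log\frac{\alpha}{\sqrt N}-\frac12\log\big(NE|y_1|^{-2}\big)\ge\log\frac\alpha N .$$
Also $E\log|v|\le\log(\alpha\sqrt{Nd})$. By (3),
$$E\Delta\le2\log N\le8N^{1/4}\le8Nd^{-3/2}.$$
From now on $N\le d^2$, so that $\log N\le2\Lambda$.

**Step 2: a likely event.** Let $\mathcal G$ be the event on which
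$$\max_i|\xi_i|\le\log d,\qquad\max_i\big||z_i|^2-d\big|\le\sqrt d\log d,\qquad\frac12\le\frac{|v_\perp|}{\alpha\sqrt d}\le2 .$$
By Gaussian and chi-square tail bounds, the first two conditions fail with probability at most $\exp(-c\log^2d)$.

Condition on pairs $(\xi_i,|y_i|)$ satisfying these two conditions, and let $b^2=\sum a_i^2|y_{(i)}|^2=(1+o(1))\alpha^2d$. By (10), $|v_\perp|$ has second moment $b^2$ and is a $b$-Lipschitz function of $(\omega_i)$. On a product of unit spheres of $\mathbb R^n$, a $b$-Lipschitz function deviates from its mean by more than $bx$ with probability at most $2\exp(-(n-2)x^2/2)$ [Led01, Chapter 2]. In particular its mean is $(1+o(1))b$, and we obtain $\mathbb P(\mathcal G^c)\le d^{-14}$.

For a fixed ordering, $E[|v|/|v_\perp|]\le2$. By (3) and domination, $\mathbb P(\Delta>x)\le2N!\exp(-x)$. So $\|\Delta_+\|_2\le N^2+3\le2d^4$, and
$$E[\Delta_+;\mathcal G^c]\le2d^{-3}\le K.\tag{11}$$
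On $\mathcal G$, Cauchy–Schwarz gives
$$T\le2\sqrt{N/d}\,\log d,\qquad|U|\le\alpha\sqrt{Nd}\,\log d.\tag{12}$$

**Step 3: a bound for every twist.** We claim that
$$E\Delta\le CK+C\Lambda\min\Big(\frac1d,\ \frac{\sqrt N}{s\sqrt d}\Big).\tag{13}$$
Let
$$\zeta=v_1-\frac RnU=\sum_ia_i\Big(\xi_{(i)}-\frac Rnq_{(i)}\Big)-\frac Rn\sum_ia_i(\xi_{(i)}^2-1).$$
The terms of the first sum are centered and uncorrelated, by Proposition 12. We have $E\max\xi_i^2\le C\Lambda$ and $E\max q_i^2\le Cd\Lambda$. Using (2) for the second sum, we get
$$\|\zeta\|_2\le C\alpha s\Big(\sqrt{\frac\Lambda d}+\frac{\sqrt N}d\Big).\tag{14}$$

Put $x=\rho\,(v_1)_-/R$ and $\Gamma=1+\frac12\log(1+T^2)$. Then
$$\Delta\le2\Gamma x.\tag{15}$$
Indeed, if $x\le1/2$ then $\Delta\le-\log(1-x)\le2x$, and otherwise $\Delta\le\Gamma\le 2\Gamma x$ by (3). Note that $\Gamma\le|v|^2/|v_\perp|^2$, and that $\Gamma\le C\Lambda$ on $\mathcal G$.

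Suppose first that $R\le\sqrt d$. If $v_1\ge0$, then $\Delta\le0$. If $|v_1|\le2|\zeta|$, then $\Delta\le T^2/2\le2\zeta^2/|v_\perp|^2$. In the remaining case, $RU/n=v_1-\zeta\le v_1/2<0$. Then $\rho\le1$ by Proposition 5, and $x\le2|U|/n$. So on $\mathcal G$,
$$\Delta\le\frac{C\Lambda|U|}d+\frac{8\zeta^2}{\alpha^2d}.$$
By (2), (11) and (14), $E\Delta\le CK+C\Lambda/d$. This gives (13), since $s\le2\sqrt d$.

Suppose now that $R\ge\sqrt d$. If $U>0>v_1$, then $|\zeta|=|v_1|+RU/n$. Hence, in all cases,
$$U_+(v_1)_-\le\frac nR\,|\zeta|\min(|\zeta|,|v_1|).$$
By (15) and the bound $\rho\le4+3U_+/|v|^2$, on $\mathcal G$,
$$\Delta\le\frac{C\Lambda|v_1|}R+\frac{C|\zeta|\min(|\zeta|,|v_1|)}{\alpha^2R^2}.$$
Since $\|v_1\|_2\le\alpha\sqrt N$, the first term has expectation at most $CK$. By (14), the second has expectation at most
$$C\min\Big(\frac\Lambda d+\frac N{d^2},\ \frac{\sqrt{\Lambda N}}{R\sqrt d}+\frac N{Rd}\Big).$$
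As $s\le2R$, this proves (13).

If $N\ge\sqrt d$, then $\Lambda/d\le K$, and (13) proves the theorem. From now on $N\le\sqrt d$.

**Step 4: $L\le\alpha d^{9/8}$.** This is the only step that uses monotonicity and the full strength of (9). We first show that $B_R\ge c\alpha$.

Let $b_k=-\sum_{i\le k}Eg(z_{(i)})$ and $m_k=\min(k,N-k)$. Pair $m_k$ of the first $k$ unsorted samples with distinct samples among the others, and replace each by the better member of its pair. Comparing this set with the $k$ best samples gives
$$b_k\ge\tfrac12m_k\,E|g(z_1)-g(z_2)|\ge c\,m_k,$$
because $g$ is uniformly close to a standard normal variable. Let $\bar a$ be the constant vector with the same sum as $a$. Summation by parts (with $b_N=0$), the triangle inequality and (9) give
$$B_R=\sum_{k<N}(a_k-a_{k+1})b_k\ge c\sum_{k<N}(a_k-a_{k+1})\sqrt{\frac{k(N-k)}N}\ge c\,|a-\bar a|\ge\frac{c\,\alpha}{\sqrt2}.$$

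By (6), it follows that $EU\le-c\alpha d/s+C\alpha\sqrt N$. For a constant $C_1$, set
$$\theta=\frac{C_1\Lambda\sqrt N\,L}{\alpha d^{3/2}},\qquad\Phi=\log|\mu|-\theta\log\sigma.$$
We have $\Phi'-\Phi\ge-\Delta-\theta U/L$. By (13),
$$E\Big[\Delta+\frac{\theta U}L\Big]\le C(1+C_1)K+(C-cC_1)\frac{\Lambda\sqrt N}{s\sqrt d}.$$
Choose $C_1=C/c$, which cancels the last term. Then $\theta\le C_1\Lambda d^{-1/8}\le1/2$ for large $d$. The strong law and Proposition 7, applied to
$$\Psi=\frac{\Phi}{1-\theta}=\log|\mu|+\frac\theta{1-\theta}\log R,$$
give $\overline r\le CK/N$.

**Step 5: $L\ge\alpha d^{9/8}$.** On $\mathcal G$, (12) gives $T=o(1)$ and $|u|\le d^{-3/8}\log d$. Also $p\le5\alpha^2d/L\le15d^{-3/4}$. So $\ell\le d^{-1/3}$, and Proposition 5 gives $|\rho-1|\le3d^{-1/3}$. In particular, $(\rho-1)^2T^2\le K$ on $\mathcal G$.

Put $X=v_1/R$ and $Y=|v_\perp|/R$, so that $|X|=TY$. On $\mathcal G$,
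$$\exp(-2\Delta)\ge1+2\rho X+Y^2/2 .$$

If $R\le\alpha\sqrt d$, then $Y\ge1/2$ and the right side is at least $1$. So $\Delta\le0$ on $\mathcal G$, and (11) gives $E\Delta\le K$.

If $R\ge\alpha\sqrt d$, then $|X|\le2T=o(1)$ on $\mathcal G$, and
$$\exp(-2\Delta)\ge\Big(1+2X+\frac{Y^2}4\Big)+\Big(\frac{Y^2}4-2|\rho-1|TY\Big)\ge\exp(2X)-4(\rho-1)^2T^2 .$$
Here we used $Y^2/4\ge4X^2$. Hence $\Delta\le-X+CK$ on $\mathcal G$. Now $E[-X]=\kappa\le C\alpha\sqrt{N/d}\le CK$ by (6), and $\|X\|_2\le\sqrt{N/d}\le1$. With (11), we obtain
$$E\Delta\le\kappa+\|X\|_2\,\mathbb P(\mathcal G^c)^{1/2}+CK\le CK .$$
This completes the proof. ∎
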